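# Fully Efficient Transfer Functions for Discrete Energy-Based Models: Pseudolikelihood Neighborhoods and the Rigidity of the Hypercube

Claude

*Autonomous unpublished manuscript*

## Abstract

Pseudolikelihood, ratio matching and their relatives avoid the partition function by passing probability ratios of neighboring states through a transfer function. Marlin and de Freitas asked whether this function can be designed to be maximally efficient for a given neighborhood structure and model class. We show that its ability to reach the Cramér–Rao bound is governed by the rigidity of the neighborhood graph. For almost every log-linear model with $D\ge4$ binary variables and $p<2^{D-1}$ parameters, the single-flip neighborhoods of pseudolikelihood admit a fully efficient transfer function if and only if $p\le D/2$. To prove this, we determine the generic rigidity of the hypercube graph in every dimension. For large Boltzmann machines of order $K\ge2$, we show that flips of up to $2K$ variables are necessary and sufficient.

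## 1 Introduction

Markov random fields, Boltzmann machines and other discrete energy-based models specify a distribution only up to a partition function. Maximum likelihood has the smallest asymptotic covariance among regular estimators, but its criterion contains this exponentially long sum.

There are two standard responses. The first is to approximate the likelihood gradient, for example by simulation [Younes, 1989]. The second is to compare each data case with a few neighboring states, so that the partition function cancels. Pseudolikelihood [Besag, 1975], ratio matching [Hyvärinen, 2007] and generalized score matching [Lyu, 2009] are of the second kind.

Marlin and de Freitas [2011] showed that these three methods are instances of one generalized estimator. They use the same neighborhoods and differ only in a scalar *transfer function*. That paper ends by asking how efficiency depends on the transfer function and the neighborhood structure, and whether maximally efficient transfer functions can be designed.

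Related work has characterized proper local scoring rules [Dawid et al., 2012], tied their consistency to connectivity properties of the neighborhoods [Kanamori and Takenouchi, 2017], and expressed them through Stein operators [Nagai and Yano, 2026]. For particular criteria there are comparisons with maximum likelihood [Liang and Jordan, 2008], bounds through functional inequalities [Koehler et al., 2023], and special families in which no efficiency is lost [Mardia et al., 2009]. Full efficiency is also available from criteria that are nonlinear in the empirical distribution [Takenouchi and Kanamori, 2017], but these lie outside the generalized estimator. We know of no earlier result that says when a given neighborhood structure is rich enough for full efficiency.

This turns out to be a question about bar-and-joint frameworks. Place each state at its feature vector in $\mathbb R^p$ and join neighboring states by bars. An efficient transfer function corresponds to tensions in the bars that balance forces determined by the likelihood score.

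For pseudolikelihood, the underlying graph is the $D$-dimensional hypercube. Counting edges suggests that it could be generically rigid up to dimension $\lfloor D/2\rfloor$. We believe this value was first proposed by Krivelevich, Lew and Michaeli, and we know of no earlier proof. The connectivity theorem of Villányi [2025] gives rigidity up to a dimension of about $\sqrt D$. Krivelevich et al. [2023, 2026] give other sufficient conditions and apply them to random graphs.

In this paper, we prove that rigidity of the neighborhood graph is sufficient for full efficiency in generic models. It is also necessary, up to a number of degrees of freedom that depends only on $p$. We then prove that the hypercube is rigid in $\mathbb R^p$ exactly when $p\le D/2$, and that this is the exact threshold for full efficiency with single flips. Finally, we find the exact number of flips that Boltzmann machines require, which is four for the pairwise Markov random field. These results describe what the estimators can achieve statistically. They do not give a fast way to compute the efficient transfer function.

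## 2 Log-Linear Energy-Based Models

Let $\mathcal X=\{0,1\}^D$ and $n=2^D$. A feature map $T:\mathcal X\to\mathbb R^p$ defines the model

$$Q_\theta(x)=\exp(\theta^TT(x)),\qquad P_\theta(x)=\frac{Q_\theta(x)}{\sum_{y}Q_\theta(y)}. \tag{2.1}$$

We assume that the points $T(x)$ affinely span $\mathbb R^p$ and that the data are $N$ independent draws from $P=P_{\theta^*}$. We write $\mu$ and $\mathcal I$ for the mean and covariance of $T$ under $P$. Maximum likelihood has asymptotic covariance $\mathcal I^{-1}$. We consider three families.

- **Unrestricted features:** $T$ is an arbitrary table of $pn$ real numbers.
- **Products of RBM experts:** $T_j(x)=\log(1+\exp(x^TW_j+c_j))$, with known filters $W_j$ and offsets $c_j$. Setting every $\theta_j=1$ gives the restricted Boltzmann machine (RBM). Estimating $\theta$ amounts to fitting the output layer of a softplus network.
- **Boltzmann machines of order $K$:** The features are $\chi_a(x)=(-1)^{\sum_{i\in a}x_i}$ for all $a\subseteq\{1,\dots,D\}$ with $1\le|a|\le K$. The case $K=2$ is the fully connected binary Markov random field.

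"Almost every model" refers to Lebesgue measure on $(\theta^*,T)$, on $(\theta^*,W,c)$ and on $\theta^*$, respectively. We call the first two families *generic*, for the following reason.

**Lemma 2.1.** *Let $\Phi$ be a nonzero polynomial in $n+pn$ variables. Then $\Phi(Q_{\theta^*},T)\ne0$ for almost every model in either of the first two families.*

*Proof:* Write $\Phi=\sum_\nu\Phi_\nu(T)Q^\nu$ with $\nu\in\mathbb N^{\mathcal X}$. For unrestricted features and $\theta^*\ne0$, the monomials $Q^\nu$ are exponentials of distinct linear forms in $T$. They are linearly independent over the polynomials, so $\Phi$ is a nonzero analytic function of $T$.

For RBM experts, write $T_j(x)=\log(1+t_j\alpha_{jx})$, where $t_j=e^{c_j}$ and $\alpha_{jx}=e^{x^TW_j}$. For almost every $(\theta^*,W)$, the number $\theta_1^*$ is irrational and, for each $j$, the numbers $\alpha_{jx}$ are distinct. Fix such a choice. If $\Phi$ vanishes for a set of $c$ of positive measure, it vanishes identically in $t$ and under analytic continuation.

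Continue each $t_j$ along a complex loop with winding number $m_{jx}$ around $-1/\alpha_{jx}$. This gives

$$\sum_\nu Q^\nu\,\Phi_\nu(T+2\pi i m)\exp\Big(2\pi i\sum_{j,x}\theta_j^*\nu_xm_{jx}\Big)=0\qquad\text{for all }m\in\mathbb Z^{pn}.$$

The exponentials are distinct characters of $\mathbb Z^{pn}$, so they are linearly independent over the polynomials in $m$. Every $\Phi_\nu$ is therefore zero, a contradiction. $\square$

## 3 Transfer Functions and Loads

In this section, we recall the generalized estimator for neighborhoods of size two and reduce its efficiency to a linear system.

### 3.1 Definition of the Estimator

Each of $C$ components pairs up some or all of the states, and no pair is used twice. The pairs are the edges of the *neighborhood graph* $\Gamma$. If $c(x,y)$ is the component containing the pair $xy$, the estimator maximizes the sample average of

$$m_\theta(x)=\frac1C\sum_{y\sim x}g_{c(x,y)}(R_{xy}),\qquad R_{xy}=\frac{Q_\theta(x)}{Q_\theta(x)+Q_\theta(y)}. \tag{3.1}$$

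Single flips give $C=D$ and the hypercube graph $\Gamma_D$. Flips of at most $r$ variables give a graph that we denote by $\Gamma_D^r$.

We require each transfer function $g$ to be smooth on $(0,1)$, with a weight $w(R)=Rg'(R)$ that satisfies $w(R)=w(1-R)$. This is the first-order condition for consistency: it says that $qg(R)+(1-q)g(1-R)$ is stationary at $R=q$. Pseudolikelihood has $w=1$ and ratio matching has $w=2R(1-R)$. We allow $w$ to change sign. When $w>0$, the function $g$ is a strictly proper scoring rule.

### 3.2 Asymptotic Covariance

The sandwich covariance is $\Sigma=H^{-1}JH^{-1}$, where $H=\mathbb E[\nabla^2m_{\theta^*}]$ and $J=\mathbb E[\nabla m_{\theta^*}\nabla m_{\theta^*}^T]$. We call the transfer functions *efficient* if $H$ is invertible and $\Sigma=\mathcal I^{-1}$.

A *load* is a map $\mathcal X\to\mathbb R^p$. The *bar* $b_{xy}$ is the load that equals $T(x)-T(y)$ at $x$, equals $T(y)-T(x)$ at $y$, and vanishes elsewhere. A load is *resolvable* on $\Gamma$ if it is a linear combination $\sum_{xy\in\Gamma}\omega_{xy}b_{xy}$ of the bars on edges.

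**Lemma 3.1.** *If efficient transfer functions exist, then for some invertible matrix $A$ the following load is resolvable on $\Gamma$:*

$$L_A(x)=P(x)\,A\,(T(x)-\mu). \tag{3.2}$$

*Proof:* Differentiating Equation 3.1 gives

$$P_\theta(x)\nabla m_\theta(x)=\sum_{y\sim x}\omega_{xy}(T(x)-T(y)),\qquad \omega_{xy}=\frac{w_{c(x,y)}(R_{xy})}{C}\,\frac{P_\theta(x)P_\theta(y)}{P_\theta(x)+P_\theta(y)}. \tag{3.3}$$

The weights are symmetric, so this load is resolvable and $\mathbb E_\theta\nabla m_\theta=0$ for all $\theta$. Differentiating the last identity gives $H=-\mathbb E[\nabla m_{\theta^*}(T-\mu)^T]$. As in Godambe [1960], it follows that

$$\Sigma-\mathcal I^{-1}=\operatorname{Cov}\big(H^{-1}\nabla m_{\theta^*}+\mathcal I^{-1}(T-\mu)\big).$$

Efficiency is thus equivalent to $\nabla m_{\theta^*}=A(T-\mu)$ with $A$ invertible. $\square$

The proof uses only the form of Equation 3.3 with symmetric weights. Every smooth homogeneous proper scoring rule that is local on $\Gamma$ has this form, by Euler's identity and the symmetry of its partial derivatives [Dawid et al., 2012, Corollary 2.5]. All of our impossibility results therefore apply to those rules as well.

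### 3.3 Consistency and Asymptotic Normality

We say that a model *separates* $\Gamma$ if the ratios $P(x)/P(y)$ are distinct over all oriented edges $(x,y)$.

**Lemma 3.2.** *Suppose that the model separates $\Gamma$, that $L_A=\sum_{e\in\Gamma}\omega_eb_e$, and that $A\mathcal I$ is positive definite. Then there is an efficient transfer function $g$, shared by all components, whose global maximizer satisfies*

$$\sqrt N(\hat\theta^N-\theta^*)\to\mathcal N(0,\mathcal I^{-1})$$

*in distribution. If all $\omega_e>0$, then $g$ is strictly proper.*

*Proof:* Let $\sigma$ be the logistic function. Orient each edge $e=xy$ and put

$$u_e(\theta)=\theta^T(T(x)-T(y)),\qquad u_e^*=u_e(\theta^*),\qquad \pi_e=P(x)+P(y).$$

Let $w_e$ be the value of $w$ that produces $\omega_e$ in Equation 3.3. Choose $\kappa>\max(0,\max_ew_e)$, and choose $\delta_0$ so that the points $\pm u_e^*$ are more than $2\delta_0$ apart. Let $\psi$ be a smooth even bump supported in $[-1,1]$ with $0\le\psi\le\psi(0)=1$. For $0<\delta<\delta_0$, define

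$$w(\sigma(u))=\kappa-\sum_e(\kappa-w_e)\Big[\psi\Big(\frac{u-u_e^*}{\delta}\Big)+\psi\Big(\frac{u+u_e^*}{\delta}\Big)\Big].$$

The resulting $g$ has $\nabla m_{\theta^*}=A(T-\mu)$ and is therefore efficient. Its weight is positive if every $w_e$ is. Since $\frac{d}{du}g(\sigma(u))=w(\sigma(u))\sigma(-u)$, we can choose the additive constant so that $\sup|g-\kappa\log|=O(\delta)$.

It remains to locate the global maximum. The population criterion $f^*$ satisfies

$$C\,(f^*(\theta^*)-f^*(\theta))=\sum_e\pi_e\int_{u_e^*}^{u_e(\theta)}w(\sigma(u))\,(\sigma(u)-\sigma(u_e^*))\,du.$$

When all $|u_e(\theta)-u_e^*|\le\delta_0$, replacing $w$ by $w_e$ in the integral for $e$ gives a lower bound. This bound does not depend on $\delta$. Its value and gradient vanish at $\theta^*$, and its Hessian there is

$$C\sum_e\omega_e\nabla u_e\nabla u_e^T=C\sum_xL_A(x)T(x)^T=CA\mathcal I\succ0.$$

Hence $\theta^*$ is the unique maximizer of $f^*$ in a ball that does not depend on $\delta$. Outside that ball, the strictly concave population log pseudolikelihood is below its maximum by a fixed amount. For small $\delta$, the point $\theta^*$ is therefore the unique global maximizer.

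With probability tending to one, all empirical frequencies are at least $P(x)/2$. The bound on $g-\kappa\log$ then confines the empirical maximizer to a fixed compact set. Consistency and normality follow from van der Vaart [2000, Theorems 5.7 and 5.23]. $\square$

## 4 Rigidity of the Hypercube

This section is purely geometric. We use the decomposition $\Gamma_{D+2}=\Gamma_D\,\square\,\mathbb Z_4$. For a graph $G$ with vertex set $V$, the product $G\,\square\,\mathbb Z_4$ consists of four copies of $G$, with $(v,k)$ joined to $(v,k+1)$ for each $v\in V$ and $k\in\mathbb Z_4$.

### 4.1 Frameworks

Bars are defined as before for any placement $T:V\to\mathbb R^d$. A placement is *generic* if its coordinates are algebraically independent over $\mathbb Q$. We write $\operatorname{rk}_d(G)$ for the dimension of the span of the edge bars at a generic placement. This is also the maximum over all placements.

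If $T$ affinely spans $\mathbb R^d$, the bars of all pairs span the orthogonal complement of the infinitesimal Euclidean motions. This space has dimension $d|V|-\binom{d+1}2$. We call $(G,T)$ *rigid* if the edge bars already span it, and we call $G$ *$d$-rigid* if this holds generically [Asimow and Roth, 1978].

We also use homogeneous coordinates [Crapo and Whiteley, 1982]. For vectors $a_v\in\mathbb R^{d+1}$, a *motion* is a family of linear forms $u_v$ such that

$$u_v(a_v)=0\ \ (v\in V),\qquad u_v(a_{v'})+u_{v'}(a_v)=0\ \ (vv'\in G). \tag{4.1}$$

It is *trivial* if $u_v=M(a_v,\cdot)$ for a single skew form $M$. A *stress* is a symmetric matrix $\Omega$, supported on the edges and the diagonal, with $\sum_{v'}\Omega_{vv'}a_{v'}=0$ for all $v$.

For $a_v=(T(v),1)$, motions correspond to velocity fields orthogonal to the edge bars, and stresses correspond to linear dependencies among those bars. Rescaling the individual $a_v$ changes the dimension of neither space. For generic $a$, the stresses therefore have dimension $|E(G)|-\operatorname{rk}_d(G)$, and $G$ is $d$-rigid exactly when all motions are trivial.

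### 4.2 Free Sets

We call $U\subseteq V$ *$d$-free* if, at a generic placement in $\mathbb R^d$, a combination $\sum_e\omega_eb_e$ of edge bars can vanish outside $U$ only when $\omega=0$. It suffices to check this at one placement. Subsets of a free set are free. If any free set exists, the edge bars are linearly independent.

**Lemma 4.1.** *If $p>D/2$, then $\Gamma_D$ has a $p$-free set of size $2^{\min(p,D)-1}$.*

*Proof:* If $p\ge D$, take the vertices of even parity. Every edge has an odd endpoint, and the $D$ edge vectors there are linearly independent.

We next show that if $U$ is $d$-free in $G$, then $U\times\{0,2\}$ is $(d+1)$-free in $G\,\square\,\mathbb Z_4$. Take four affine hyperplanes $\{h_k=0\}$ in general position in $\mathbb R^{d+1}$. Place copy $k$ generically in the $k$th hyperplane, at points $T_v^k$. Suppose that $\sum_e\omega_eb_e$ vanishes outside $U\times\{0,2\}$.

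Fix $v\notin U$ and let $\omega_k$ be the weight of the edge from $(v,k)$ to $(v,k+1)$. Applying the linear part of $h_k$ to the load at $(v,k)$ gives

$$\omega_kh_k(T_v^{k+1})+\omega_{k-1}h_k(T_v^{k-1})=0.$$

These four equations have determinant $\prod_kh_k(T_v^{k+1})-\prod_kh_k(T_v^{k-1})$. This is generically nonzero, because taking $h_1(T_v^0)=0$ kills only the second product. The four weights are therefore zero.

The load of each copy of $G$ now vanishes outside $U$, so all weights within the copies are zero. For $v\in U$, the vertices $(v,1)$ and $(v,3)$ each have two remaining edges, which are not parallel. Their weights vanish too, proving the claim.

For $D/2<p<D$, start from $\Gamma_{2p-D}$ in dimension $2p-D$ and apply the claim $D-p$ times. $\square$

### 4.3 Products with a Four-Cycle

The next lemma is the main step. Its proof moves points into hyperplanes while retaining first-order information, an idea used in the Horace method [Alexander and Hirschowitz, 1995]. Limits of frameworks also appear in Tay [1993] and Krivelevich et al. [2023].

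**Lemma 4.2.** *Let $d\ge2$. If $G$ is $d$-rigid and $\operatorname{rk}_{d+1}(G)-\operatorname{rk}_d(G)>\binom d2$, then $G\,\square\,\mathbb Z_4$ is $(d+1)$-rigid.*

*Proof:* Index the standard basis $e_i$ of $\mathbb R^{d+2}$ by $\mathbb Z_4\cup I$, where $I$ contains $d-2$ further labels. For each $(v,k)$, choose a number $z_v^k$ and a vector $a_v^k$ whose $k$th coordinate is zero. Take all the remaining coordinates, together with the $z_v^k$, to be algebraically independent. Let $a_v^k(\epsilon)$ be $a_v^k$ with coordinate $k+1$ multiplied by $\epsilon$. We place $(v,k)$ at

$$a_v^k(\epsilon)+\delta z_v^ke_k.$$

Suppose that the product is not $(d+1)$-rigid. Each of these placements then has more than $\binom{d+2}2$ independent motions. We let first $\delta$ and then $\epsilon$ tend to zero.

*Step 1: flattening the copies.* Define

$$Y_k=\{\Omega z^k:\ \Omega\text{ is a stress of }(G,a^k)\}\subseteq\mathbb R^V.$$

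The kernel of $\Omega\mapsto\Omega z^k$ is the stress space of a generic placement one dimension higher. The hypothesis and the symmetry of $\Omega$ therefore give

$$\dim Y_k>\binom d2,\qquad \sum_vy_va_v^k=0\quad(y\in Y_k). \tag{4.2}$$

Fix $\epsilon>0$ and note that $a^k(\epsilon)$ has the same stresses as $a^k$. For any motion $u$ and any such stress, Equation 4.1 implies

$$0=\sum_{v,v'}\Omega_{vv'}\,u_v^k\big(a_{v'}^k(\epsilon)+\delta z_{v'}^ke_k\big)=\delta\sum_vu_v^k(e_k)(\Omega z^k)_v.$$

For $\delta\ne0$, every motion thus satisfies

$$t^k:=(u_v^k(e_k))_{v\in V}\perp Y_k\qquad(k\in\mathbb Z_4). \tag{4.3}$$

Take a subsequential limit, as $\delta\to0$, of spaces of motions of dimension $\binom{d+2}2+1$. The limit contains a nontrivial motion of the placement with $\delta=0$ that satisfies Equation 4.3. Trivial motions of that placement satisfy Equation 4.3 as well, by Equation 4.2, so we are free to subtract one.

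*Step 2: the equations on the four-cycles.* Each copy is rigid within its hyperplane. Hence

$$u_v^k=M_k(a_v^k(\epsilon),\cdot)+t_v^ke_k^T,$$

where $M_k$ is a skew matrix whose $k$th row and column vanish. After subtracting a trivial motion, we may assume that for each pair $\{i,j\}$ there is some $k\notin\{i,j\}$ with $(M_k)_{ij}=0$.

Let $B_k$ be $M_k-M_{k+1}$ with rows and columns $k$ and $k+1$ set to zero, and let $\lambda_k=(M_{k+2}-M_k)_{k+3,k+1}$. Unless $\{i,j\}$ is $\{0,2\}$ or $\{1,3\}$, the set $\mathbb Z_4\setminus\{i,j\}$ is connected in the cycle. In that case $|(M_k)_{ij}|\le3\max_l\|B_l\|$, where $\|\cdot\|$ is the largest absolute entry. The entries at the two exceptional pairs are bounded by $\max_l|\lambda_l|$.

Put $\tau_v^k=t_v^k-M_{k+1}(a_v^k(\epsilon),e_k)$. By Equations 4.2 and 4.3, $\tau^k\perp Y_k$. Fix $v$ and $k$, and abbreviate $a=a_v^k(\epsilon)$ and $b=a_v^{k+1}(\epsilon)$. The edge between these two points gives

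$$(M_k-M_{k+1})(a,b)+t_v^kb_k+t_v^{k+1}a_{k+1}=0.$$

Since $a_k=b_{k+1}=0$, we have

$$(M_k-M_{k+1})(a,b)=B_k(a,b)-b_kM_{k+1}(a,e_k)-a_{k+1}M_k(b,e_{k+1}).$$

The edge equation therefore becomes

$$b_k\tau_v^k+a_{k+1}\big(\tau_v^{k+1}+(M_{k+2}-M_k)(b,e_{k+1})\big)+B_k(a,b)=0. \tag{4.4}$$

Here $b_k$ is nonzero and independent of $\epsilon$, while $a_{k+1}=O(\epsilon)$. For each $v$, these four equations in $\tau_v^0,\dots,\tau_v^3$ thus have a bounded inverse as $\epsilon\to0$.

*Step 3: the second limit.* If all $B_k$ and $\lambda_k$ vanished, then all $M_k$ would vanish, and for small $\epsilon$ Equation 4.4 would force $u=0$. We can therefore scale the motion so that

$$\max_k\max(\|B_k\|,\epsilon|\lambda_k|)=1.$$

Then $(M_{k+2}-M_k)(b,e_{k+1})=\lambda_kb_{k+3}+O(1)$, so the $\tau^k$ stay bounded. Pass to a subsequence on which $\tau^k$, $B_k$ and $\epsilon\lambda_k$ all converge. Fix a $k$ for which the limit $(B,\ell)$ of $(B_k,\epsilon\lambda_k)$ is nonzero.

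Let $q_v\in\mathbb R^{d-1}$ consist of the coordinates of $a_v^{k+1}$ indexed by $\{k+3\}\cup I$, divided by its $k$th coordinate. We regard the other coordinates of $q_v$ as zero. In the limit, Equation 4.4 gives

$$\big(\beta(a_v^k,q_v)\big)_{v\in V}\perp Y_k,\qquad\text{where }\ \beta(a,q)=B(a,q)+\ell\,a_{k+1}q_{k+3}. \tag{4.5}$$

The matrix $B$ is skew and supported on the $d$ indices $\{k+2,k+3\}\cup I$. The map $(B,\ell)\mapsto\beta$ is therefore injective. So $\beta$ is a nonzero member of a fixed space of bilinear forms of dimension $\binom d2+1$.

*Step 4: a dimension count.* Hold $a^k$ and $Y_k$ fixed, and let $\beta\ne0$ and $q=(q_v)$ vary over the complex numbers. Any $d+1$ of the vectors $a_v^k$ form a basis of their hyperplane. Those with $\beta(a_v^k,\cdot)=0$ thus number at most $d$ and are linearly independent. By Equation 4.2, no nonzero $y\in Y_k$ is supported on them.

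It follows that, for each $\beta$, Equation 4.5 imposes $\dim Y_k>\binom d2$ independent linear conditions on $q$. Up to scale, $\beta$ ranges over a projective space of dimension $\binom d2$. The values of $q$ that satisfy Equation 4.5 for some $\beta\neq0$ therefore form a proper algebraic set defined over $\mathbb Q(a^k,z^k)$. The coordinates of our $q$ are algebraically independent over that field, a contradiction. $\square$

### 4.4 The Hypercube

**Theorem 4.3.** *For $D\ge2$, the hypercube $\Gamma_D$ is $p$-rigid if and only if $p\le D/2$. For larger $p$, its edge bars are generically independent.*

*Proof:* For $p>D/2$, Lemma 4.1 gives a free set with at least two vertices. The edge bars are then independent, and the bar between those two vertices is not resolvable.

We next show that $\Gamma_{2d}$ is $d$-rigid. For $d=1$, this is connectivity. For $d=2$, we use the theorem of Laman [1970]: a graph with $2|V|-3$ edges is 2-rigid if every set of $m\ge2$ vertices spans at most $2m-3$ edges. Delete three disjoint edges from $\Gamma_4$, leaving 29. Any 15 vertices now span at most 26 edges. For $2\le m\le14$, apply the isoperimetric inequality $|\partial S|\ge|S|\log_2(16/|S|)$ [Harper, 1964] to the smaller of the set and its complement. This gives at least six boundary edges in $\Gamma_4$, and hence at most $2m-3$ spanned edges.

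If $\Gamma_{2d}$ is $d$-rigid with $d\ge2$, Lemma 4.1 gives

$$\operatorname{rk}_{d+1}(\Gamma_{2d})-\operatorname{rk}_d(\Gamma_{2d})=d4^d-\Big(d4^d-\binom{d+1}2\Big)>\binom d2.$$

By Lemma 4.2, $\Gamma_{2d+2}$ is $(d+1)$-rigid.

Finally, suppose that $\Gamma_D$ is $p$-rigid with $D\ge2p$. At a generic placement, a motion of $\Gamma_{D+1}$ is given by skew forms $M$ and $M'$ on its two halves. The joining edges require $(M-M')(a_v,a_v')=0$ for $2^D\ge\binom{p+1}2$ generic pairs of vectors. Thus $M=M'$, and $\Gamma_{D+1}$ is $p$-rigid. $\square$

## 5 Efficiency Results

Whenever we assert that an efficient transfer function exists, it has the properties in Lemma 3.2. Whenever we assert that none exists, we allow a different function in every component.

### 5.1 Arbitrary Neighborhoods

**Theorem 5.1.** *Let $\Gamma$ be any neighborhood graph and let $1\le p<n$. For almost every model in either generic family:*

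*(a) if $\Gamma$ is $p$-rigid, meaning that $\operatorname{rk}_p(\Gamma)=pn-p(p+1)/2$, an efficient transfer function exists;*

*(b) if $\operatorname{rk}_p(\Gamma)<pn-p^2(p+1)^2$, none exists.*

*Proof:* When $A$ is the identity, the load in Equation 3.2 is

$$L_{\mathrm{Id}}=\sum_{\{x,y\}\subseteq\mathcal X}P(x)P(y)\,b_{xy}. \tag{5.1}$$

It is therefore resolvable whenever $(\Gamma,T)$ is rigid. In case (a), rigidity and separation can fail only on the zero set of a nonzero polynomial in $(Q,T)$. Lemmas 2.1 and 3.2 now prove (a).

For (b), we use a standard fact about a smooth matrix function $M$ of locally constant rank. If $M\phi=0$ and $\xi^TM=0$ at a point, then $\xi^T(\partial M)\phi=0$ there for every partial derivative. To see this, extend $\phi$ to a smooth section of the kernel and differentiate. Connelly [2005] uses an argument of this kind for stresses.

Fix a generic $T$ and treat $Q\in(0,\infty)^n$ as a free variable, with associated mean $\mu(Q)$. Let $\mathcal M$ be the orthogonal complement of the resolvable loads, so that $\dim\mathcal M=pn-\operatorname{rk}_p(\Gamma)$. Let $\mathcal A$ be the space of affine maps $\mathbb R^p\to\mathbb R^p$, of dimension $m=p(p+1)$. Consider the pairing

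$$M_Q(\xi,\phi)=\sum_xQ(x)\,\xi(x)^T\phi(T(x)),\qquad \xi\in\mathcal M,\ \phi\in\mathcal A.$$

Let $\mathcal M_Q\subseteq\mathcal M$ and $\mathcal A_Q\subseteq\mathcal A$ be its two kernels. The first has codimension at most $m$. The second consists of the $\phi$ for which $Q\,\phi(T)$ is resolvable. Each such map satisfies $\phi(\mu(Q))=0$, because resolvable loads sum to zero.

Suppose that $\mathcal A_Q$ contains an invertible map for a set of $Q$ of positive measure. This then holds on a nonempty open set $O$ on which $M_Q$ has maximal rank. Differentiating in $Q(x)$ gives

$$\xi(x)^T\phi(T(x))=0\qquad(x\in\mathcal X,\ Q\in O,\ \xi\in\mathcal M_Q,\ \phi\in\mathcal A_Q). \tag{5.2}$$

Let $\mathcal L$ be the span of all $\mathcal A_Q$ with $Q\in O$, and consider the evaluation map $\phi\mapsto\phi(t)$ on $\mathcal L$. The set $\mu(O)$ is open, so this map attains its maximal rank at some $t=\mu(Q)$ with $Q\in O$. Its kernel there contains a map with invertible linear part $A$. By the constant-rank fact, any vector orthogonal to its image is annihilated by $A^T$. Evaluation at this point is therefore onto $\mathbb R^p$.

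We can consequently choose $Q_i\in O$ and $\phi_i\in\mathcal A_{Q_i}$, for $1\le i\le p$, so that

$$\Delta(t)=\det(\phi_1(t),\dots,\phi_p(t))$$

is a nonzero polynomial. The $\phi_i$ have $pm$ coefficients in all. If $\Delta$ vanishes at $s$ of the generic points $T(x)$, comparing transcendence degrees gives $ps\le pm+(p-1)s$. Hence $s\le pm$.

By Equation 5.2, every member of $\bigcap_i\mathcal M_{Q_i}$ is supported on these $s$ points. This intersection has codimension at most $pm$ in $\mathcal M$, so

$$\dim\mathcal M\le pm+p^2m=p^2(p+1)^2.$$

This contradicts the hypothesis of (b). The pairs $(Q,T)$ for which some $L_A$ with invertible $A$ is resolvable thus form a null set. That set is semialgebraic, so it lies in the zero set of a nonzero polynomial. Lemmas 2.1 and 3.1 complete the proof. $\square$

A structure with $C$ components has at most $Cn/2$ edges. When $2^{D-1}>p^2(p+1)^2$, part (b) shows that full efficiency requires $C\ge2p$, however the pairs are chosen and however non-local they are.

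### 5.2 Single-Flip Neighborhoods

Our main theorem shows that the neighborhoods of pseudolikelihood meet this bound of two components per parameter exactly.

**Theorem 5.2.** *Let $D\ge4$ and $1\le p<2^{D-1}$. For almost every model in either generic family, the single-flip neighborhoods admit an efficient transfer function if and only if $p\le D/2$.*

*Proof:* For $p\le D/2$, combine Theorems 4.3 and 5.1(a).

For $p>D/2$, we have $p\ge3$ and $2^{\min(p,D)-1}\ge p+1$. Lemma 4.1 therefore supplies a $p$-free set $U$ of size $p+1$. Consider the homogeneous linear system

$$\sum_{y\sim x}\omega_{xy}(T(x)-T(y))=Q(x)\,\phi(T(x))\qquad(x\in\mathcal X)$$

in the edge weights $\omega$ and the affine map $\phi$. Its coefficients are polynomials in $(Q,T)$.

Take $T$ generic and let $Q$ be the indicator of $U$. Freeness forces $\omega=0$. Then $\phi$ vanishes at $p+1$ affinely independent points, so $\phi=0$. The system has full column rank at this point, and some maximal minor is a nonzero polynomial. By Lemma 2.1, the system has only the zero solution for almost every model. Lemma 3.1 now rules out efficiency. $\square$

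### 5.3 Boltzmann Machines

The features of a Boltzmann machine are far from generic, so they need a separate argument. We write $x^S$ for $x$ with the variables in $S$ flipped. Polynomials in this subsection are functions on the cube, and their degree is that of the multilinear representation.

**Lemma 5.3.** *For fixed $K$ and all sufficiently large $D$, there is a pairwise model $Q$ with the following property. If polynomials $\pi_S$ of degree at most $2K$ satisfy $\sum_{|S|\le K}\pi_S(x)Q(x^S)=0$ for all $x$, then every $\pi_S$ is zero.*

*Proof:* Use spins $z_i=(-1)^{x_i}$ and let $Q=\exp(\beta\sum_{i<j}\Lambda_{ij}z_iz_j)$, with $\Lambda$ symmetric. Fix also a vector $h\in\mathbb R^D$. For $\tau\in\{\pm1\}^S$, let $v^{S,\tau}$ have coordinates $h_j-2\sum_{i\in S}\tau_i\Lambda_{ij}$ for $j\notin S$, and $h_j$ for $j\in S$. Multiplying the assumed relation by $e^{\beta h^Tz}/Q$ gives

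$$\sum_{S,\tau}\mathbf 1[z_S=\tau]\,\pi_S\,\exp(\beta z^Tv^{S,\tau})=0. \tag{5.3}$$

The polynomial factors here have degree at most $3K$.

Draw the entries of $h$ and the upper triangle of $\Lambda$ as independent standard normals. Take distinct $(S,\tau)$ and $(S',\tau')$. At each $j\notin S\cup S'$, the two vectors have opposite signs with probability at least some $c(K)>0$, independently across $j$. There are $O(D^{2K})$ pairs of vectors. For large $D$, a Chernoff bound and a union bound give a choice with no zero coordinates in which all the sign patterns are at pairwise Hamming distance greater than $6K$.

For each such vector $v$, the polynomials of degree at most $3K$ times $e^{\beta z^Tv}$ have the basis

$$\mathbf 1[z_j\ne\operatorname{sign}v_j\text{ for all }j\in F]\;e^{\beta z^Tv},\qquad |F|\le3K.$$

Divided by its maximum, this function converges as $\beta\to\infty$ to the indicator of the point $(\operatorname{sign}v)^F$. These points are distinct over all $v$ and $F$. For large $\beta$, the basis functions are therefore jointly independent, and every polynomial factor in Equation 5.3 is zero. $\square$

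**Theorem 5.4.** *Fix $K\ge2$ and let $D$ be sufficiently large. For almost every Boltzmann machine of order $K$, flips of at most $r$ variables admit an efficient transfer function if and only if $r\ge2K$. Sufficiency holds for every $D$.*

*Proof:* For a set $F$ of variables, define $\nu(F)\in\mathbb R^p$ by $\nu_a(F)=|a\cap F|\bmod2$. Then $\chi_a(x)-\chi_a(x^F)=2\chi_a(x)\nu_a(F)$. The functions $\nu_a$ form a basis for the polynomials of degree at most $K$ in the indicator vector of $F$ that vanish at $F=\emptyset$.

Given a load $L$, put $\eta_a=\chi_aL_a/2$. The load is resolvable on $\Gamma_D^r$ exactly when $\eta=\sum_{1\le|F|\le r}\omega_F\,\nu(F)$ for functions satisfying $\omega_F(x)=\omega_F(x^F)$. This symmetry says that the Fourier coefficient $\hat\omega_F(s)$ vanishes when $|F\cap s|$ is odd. Resolvability is thus equivalent to

$$\hat\eta(s)\in V_r(s):=\operatorname{span}\{\nu(F):|F|\le r,\ |F\cap s|\text{ even}\}\qquad\text{for all }s\subseteq\{1,\dots,D\}. \tag{5.4}$$

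*Sufficiency.* Suppose that $|F|>2K$ and $|F\cap s|$ is even. Split $F$ into pairs inside $s$ and singletons outside $s$. There are more than $K$ pieces, so the alternating sum of $\nu$ over all unions of pieces is zero. This expresses $\nu(F)$ through smaller sets that also have even intersection with $s$. By induction, $V_{2K}(s)=V_D(s)$, so $(\Gamma_D^r,T)$ is rigid for $r\ge2K$.

For nonempty $F$, the difference $T(x)-T(x^F)$ determines both $F$ and $x$. Its linear features give $F$ and $x_F$, and its pairwise features give the rest of $x$. Almost every $\theta^*$ therefore separates the graph. Equation 5.1 and Lemma 3.2 give an efficient transfer function.

*Necessity.* Let $r\le2K-1$. For a variable $i$ and a set $s$, define $c^i(s)\in\mathbb R^p$ by

$$c^i(s)^T\nu(F)=\mathbf 1[i\in F\cap s]\prod_{m=1}^{K-1}(|F\cap s|-2m)\qquad\text{for all }F. \tag{5.5}$$

The right side vanishes when $|F\cap s|$ is even and less than $2K$, so $c^i(s)\perp V_r(s)$. It also has degree at most $K$ in the indicator of $s$, so we can expand

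$$c^i(s)=\sum_{|S|\le K}(-1)^{|S\cap s|}\alpha_S^i.$$

By Equation 5.4 and Fourier inversion, every resolvable load satisfies

$$\sum_{|S|\le K}(\alpha_S^i)^T\eta(x^S)=0\qquad\text{for all }i\text{ and }x. \tag{5.6}$$

We claim that the vectors $\alpha_S^i$ span $\mathbb R^p$. Expand $\prod_{m=1}^{K-1}(t-2m+1)=\sum_{j<K}\gamma_j(t)_j$ in falling factorials. We have $(t)_j(t-b)=(t)_{j+1}-(b-j)(t)_j$, and $b>j$ at every step of the product. By induction, the $\gamma_j$ are nonzero and alternate in sign.

Now take $i\in s$ and $|s|\le K$. The polynomial in Equation 5.5 involves only the variables in $s$, and the coefficient of their product is $(|s|-1)!\,\gamma_{|s|-1}\ne0$. By triangularity, the vectors $c^i(s)$ span $\mathbb R^p$, which proves the claim.

Finally, substitute $L=Q_\theta\,\phi(T)$, with $\phi$ affine, into Equation 5.6. This gives a linear system for $\phi$ whose coefficients are analytic in $\theta$. We have $\eta=Q_\theta\zeta$, where $\zeta_a=\chi_a\phi_a(T)/2$ has degree at most $2K$. At the model of Lemma 5.3, the system forces $(\alpha_S^i)^T\zeta\equiv0$ for all $i$ and $S$, and hence $\phi=0$. A maximal minor is nonzero at that model and so is nonzero for almost every $\theta$. Lemma 3.1 rules out efficiency. $\square$

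For weak interactions and $r\ge2K$, the efficient transfer function can also be taken strictly proper. At $\theta^*=0$, unit edge weights resolve $L_{A_0}$ for a positive diagonal matrix $A_0$. For nearby $\theta^*$, take $A=A_0\mathcal I^{-1}$. The load $L_A$ sums to zero and has the symmetric moment $\sum_xL_A(x)T(x)^T=A_0$. It is thus orthogonal to the Euclidean motions and resolvable by rigidity. The weights can be chosen continuously, so they stay positive, and Lemma 3.2 applies at every separating $\theta^*$ near zero.

## 6 Conclusions and Future Work

We have determined when the choice of transfer function can remove the entire efficiency loss of pseudolikelihood. In generic models it can do so up to $D/2$ parameters. Beyond that point, the loss comes from the neighborhoods and affects every smooth homogeneous proper scoring rule that uses them. For large pairwise Markov random fields, flips of up to four variables remove this obstruction, while flips of up to three do not.

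The efficient transfer function depends on $\theta^*$. One can instead construct it, with $A=\mathrm{Id}$, at the pseudolikelihood estimate and take one Newton step. This gives an efficient one-step estimator [van der Vaart, 2000, Section 5.7]. However, the construction solves a linear system over all states and reproduces the likelihood gradient, so it is no cheaper than maximum likelihood.

Several questions remain open. What is the best attainable efficiency above the thresholds? How much of the gain survives if the transfer function must have a short description? For which models can it be strictly proper? Does the threshold $D/2$ also hold for pairwise models with tied parameters?
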